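# Mean convergence of nonnegative least squares estimates for inverse moment problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $u$ can be estimated from its moments of order at most $d$ by least squares over the nonnegative polynomials of degree at most $d$. This nonlinear estimate is known to converge in $L^2$. We show that in one variable it also obeys the mean convergence theorems of Fourier analysis. On the circle it converges in $L^q$ for every $u\in L^q$, $1<q<\infty$, at the rate of the modulus of continuity, and in measure for every $u\in L^1$. For the Lebesgue measure on an interval it converges in $L^q$ when $4/3<q<4$, and the underlying uniform bound fails when $q<4/3$ or $q>4$. The proofs rest on a pointwise description of the estimate: the constraint adds to the Gibbs oscillations their own envelope. This envelope carries mass. The estimate of a point mass on the circle has mass of order $\log d$, and for a generic integrable density the estimates do not even converge weakly.

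## 1. Introduction

The moments of order at most $d$ of a density $u$ determine its orthogonal projection $S_du$ on the polynomials of degree at most $d$. The convergence of this estimate is classical. On the circle, $S_du\to u$ in $L^q$ if $u\in L^q$ and $1<q<\infty$ (M. Riesz), and in measure if $u\in L^1$ (Kolmogorov); see [12]. For the Lebesgue measure on an interval, convergence holds for all $u\in L^q$ exactly when $4/3<q<4$ [9, 10].

Since $S_du$ may be negative, Henrion, Lasserre and Mevissen [4] proposed to minimize the mean squared error over nonnegative polynomials only. They computed the minimizer by semidefinite programming, proved that it converges in $L^2$, and asked how the constraint affects the Gibbs oscillations. Constrained projections of this kind have since been used in structure-preserving approximation [1, 11]. Good nonnegative approximants in $L^q$ are known to exist [5], but they come from other constructions and say nothing about this estimate.

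**Motivation.** The computation uses only moments, so it returns an answer for every finite measure, and its user cannot check that there is a density in $L^2$. We therefore ask: *for which $q$ does the nonnegative least squares estimate of an $L^q$ density converge in $L^q$?* A metric projection is contractive in its own Hilbert norm, but need not be stable in any other. Passing through $L^2$ costs a factor $d^{|1/2-1/q|}$ on the circle, and we know of no better bound in the literature.

### Contribution

(a) On the circle, the estimate of any measure $\mu$ equals
$$2|A|+2\operatorname{Re}(e^{-idt}A),$$
up to an error dominated by a local average of $|\mu|$. Here $A$ is the Riesz projection of a function dominated by the same average (Proposition 1). The unconstrained estimate has the same form without the term $2|A|$.

(b) We prove the theorems of Riesz and Kolmogorov for the constrained estimate, together with an error bound of Jackson type (Proposition 2). We also prove Pollard's theorem for it (Proposition 3).

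(c) We show where these results stop. In particular, the mass of the estimates is unbounded for a generic density in $L^1$ of the circle, and for a generic density in $L^q[-1,1]$ with $q<4/3$. The unconstrained estimate always has the correct mass.

Comparing a solution locally with solutions of a homogeneous problem is a standard method for nonlinear elliptic equations [3, 7]. What makes it work here is that Dirac combs supply an explicit family of comparison solutions, with just enough parameters to interpolate the estimate at one complex point.

### Outline of the paper

Section 2 states the problem. Section 3 treats the circle and Section 4 the interval. Section 5 contains the examples behind (c).

## 2. Notation, definitions and preliminaries

### 2.1 Notation and definitions

On $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $|t|$ be the distance to $0$, let $z=e^{it}$, and let $\lambda$ be the normalized Lebesgue measure. The real trigonometric polynomials of degree at most $d$ form the space $\mathcal T_d$. We write $\hat\mu(k)=\int\bar z^k\,\mathrm d\mu$, $\|\mu\|$ for the total variation, and $\Pi$ for the Riesz projection on the frequencies $k\ge0$. The Fejér kernel is $F_m=\sum_{|k|<m}(1-|k|/m)z^k$, and
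$$\omega_q(u,h)=\sup_{|t|\le h}\|u(\cdot+t)-u\|_q .$$
The letters $C,c$ denote positive constants, absolute unless indicated otherwise. Put
$$K_d(t)=d(1+d|t|)^{-2},\qquad J_n(t)=n(1+n|t|)^{-4}.$$
These kernels have bounded integrals, and $K_d*K_d\le CK_d$. For $\eta\in C_c^\infty(\mathbb R)$ and real $n\ge1$, Poisson summation gives
$$\Big|\sum_k\eta(k/n)z^k\Big|\le Cn(1+n|t|)^{-8},\tag{1}$$
where $C$ depends on the support and finitely many derivatives of $\eta$. In two variables the bound is the product of two such factors.

### 2.2 Problem statement

For a finite real measure $\mu$ on $\mathbb T$ and $d\geq1$, define
$$N_d\mu=\operatorname{argmin}\Big\{\int p^2\,\mathrm d\lambda-2\int p\,\mathrm d\mu\ :\ p\in\mathcal T_d,\ p\ge0\Big\}.$$
We write $N_du$ for $N_d(u\lambda)$. For $u\in L^2$ the objective is $\|u-p\|_2^2$ up to a constant. Define $L_d\mu$ in the same way on $[-1,1]$, with algebraic polynomials and the Lebesgue measure. These are the constrained estimates of [4], whose sum of squares certificates are exact in one variable.

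**Lemma 1.** *A nonnegative $p\in\mathcal T_d$ equals $N_d\mu$ if and only if there is a measure $\nu\ge0$, carried by the zeros of $p$, such that*
$$\rho:=\mu+\nu-p\lambda\quad\text{annihilates }\mathcal T_d.\tag{2}$$
*The map $N_d$ is positively homogeneous, and*
$$\|N_d\mu-N_d\mu'\|_2\le\|S_d(\mu-\mu')\|_2,\qquad \|N_d\mu\|_2=\max_{0\le f\in\mathcal T_d,\ \|f\|_2\le1}\int f\,\mathrm d\mu .\tag{3}$$
*The same statements hold for $L_d$.*

**Proof.** $N_d\mu$ is the metric projection of $S_d\mu$ on a closed convex cone, which gives homogeneity and (3). The projection is characterized by the functional $f\mapsto\int fp\,\mathrm d\lambda-\int f\,\mathrm d\mu$ being nonnegative on the cone and zero at $p$. A positive functional on a space of continuous functions containing $1$ is represented by a positive measure. ∎

### 2.3 Classical results

For $1<q<\infty$ and $y>0$ one has [12]
$$\|\Pi g\|_q\le C\frac{q^2}{q-1}\|g\|_q,\qquad \lambda\{|\Pi g|>y\}\le C\|g\|_1/y.\tag{4}$$
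For a weight $W$, the norm of $\Pi$ on $L^q(W\lambda)$ is bounded in terms of $q$ and the Muckenhoupt constant $\sup_I\langle W\rangle_I\langle W^{-1/(q-1)}\rangle_I^{q-1}$, where $\langle\cdot\rangle_I$ is the average over an arc $I$ [6]. We also use the inequalities of Bernstein and Markov, and Nikolskii's inequality $\|f\|_\infty\le Cd^{1/q}\|f\|_q$ for polynomials of degree $d$ (with $d^{2/q}$ on the interval).

Let $A$ and $B$ be trigonometric polynomials with only nonnegative and only negative frequencies, respectively. Let $\tau$ be a measurable function lying between two positive constants, and $D$ the outer function with $|D|^2=\tau$. Since $B/\bar D$ has only negative frequencies,
$$g=B+\tau A\quad\Longrightarrow\quad DA=\Pi(g/\bar D).\tag{5}$$

## 3. The complex case

### 3.1 Comparison with Dirac combs

Let $b\ge0$ and $a\in\mathbb C$, and write $a=-|a|\xi$ with $|\xi|=1$. Set
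$$p_{b,a}=\max(b,2|a|)+2\operatorname{Re}(a\bar z^d)=(b-2|a|)_++|a|\,|z^d-\xi|^2 .$$
Let $\nu_{b,a}$ spread the mass $(2|a|-b)_+$ equally over the $d$ points where $z^d=\xi$. It is carried by the zeros of $p_{b,a}$. The measure $\rho_{b,a}=b\lambda+\nu_{b,a}-p_{b,a}\lambda$ has its frequencies in $d\mathbb Z\setminus\{0\}$, so (2) holds for the constant density $b$ except at the top frequency. There,
$$\int z^d\,\mathrm d\rho_{b,a}=-\Phi_b(a),\qquad \Phi_b(a):=a-(2|a|-b)_+\xi .$$
Both $p_{b,a}$ and $\Phi_b(a)$ are $4$-Lipschitz in $a$. Moreover $\Phi_b(a)=\tau a$ for some $\tau\in[1,3]$, and
$$|\Phi_b(a)-3a|\le b,\qquad |p_{b,a}-p_{0,a}|\le b,\qquad |p_{b,a}-b|\le4|a|.\tag{6}$$
When $b$ and $a$ are functions, $p_{b,a}$ means $x\mapsto p_{b(x),a(x)}(x)$.

Fix an even, nonzero $\varphi\in C_c^\infty(-1,1)$ that is nonnegative and has nonnegative Fourier transform. For $d\ge R\ge16$ put $n=d/R$, $m=\lfloor d/4\rfloor$ and
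$$\psi=\Sigma^{-1}\sum_k\varphi(k/n)z^k,\qquad \Sigma=\sum_k\varphi(k/n)\asymp n,\qquad \chi=\psi\,(2F_{2m}-F_m).$$
Then $0\le\psi\le1=\psi(0)$ and $\psi\le C(1+n|t|)^{-8}$. The even polynomial $\chi$ has degree less than $d$, and $\hat\chi(k)=1$ for $|k|\le n$.

With $p=N_d\mu$ and $\rho$ as in (2), define
$$A=\chi*(z^dp),\qquad B=\chi*(z^d\rho).\tag{7}$$
The frequencies of $A$ lie in $[0,d)$, and those of $B$ in $(-d,0)$. Finally, let
$$\operatorname{osc}f(x)=\int J_n(t)\,|f(x+t)-f(x)|\,\mathrm d\lambda(t).$$

**Lemma 2.** *There is an absolute $R_0$ such that, for $d\ge R\ge R_0$ and every constant $b\ge0$, everywhere on $\mathbb T$,*
$$|p-p_{b,A}|+|B+\Phi_b(A)|\le C_R\,J_d*|\mu-b\lambda|+CR^{-1/2}(\operatorname{osc}A+\operatorname{osc}B).$$

**Proof.** By rotation it suffices to work at the point $0$. Let $r=4^{-1/d}$, and let $P=(1-r^2)/|z-r|^2\asymp K_d$ be the Poisson kernel.

*Step 1: an energy inequality.* At $z=r$ the polynomial $z^dp_{b,a}$ takes the value
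$$a+\tfrac14\max(b,2|a|)+\tfrac1{16}\bar a .$$
This is the identity plus a contraction, so we can choose $a$ for which it equals the value of $z^dp$ at $r$. Put
$$e=p-p_{b,a},\qquad \nu'=\nu_{b,a},\qquad \rho'=\rho_{b,a},\qquad \mu'=\mu-b\lambda .$$
Then
$$\rho-\rho'=\mu'+\nu-\nu'-e\lambda\quad\text{annihilates }\mathcal T_{d-1}.\tag{8}$$
The polynomial $f=z^de$ vanishes at $r$, and also at $1/r$ because $e$ is real. Hence $Pf$ is a polynomial in $z$, and $Pe\in\mathcal T_{d-1}$. Set
$$W=\psi P,\qquad E^2=\int We^2\,\mathrm d\lambda+\int Wp_{b,a}\,\mathrm d\nu,\qquad I=\int We\,\mathrm d(\rho-\rho').$$
On the support of $\nu$ we have $e=-p_{b,a}$, and on that of $\nu'$ we have $e=p\ge0$. Therefore $E^2\le\int We\,\mathrm d\mu'-I$.

The nonnegative polynomial $We^2$ has degree less than $3d$, so $We^2\le6dE^2$. This gives $|e(0)|\le CE$ and $|We|\le E\sqrt{6dW}$. Choose $C_R$ with $W+\sqrt{6dW}\le C_RJ_d$, and let $M=C_R\,J_d*|\mu'|(0)$. Then
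$$E^2\le EM+|I|.\tag{9}$$

*Step 2: the values of $A$ and $B$.* We claim that
$$|A(0)-a|+|B(0)+\Phi_b(a)|\le C(E+M).\tag{10}$$
The two quantities inside the absolute values are $\int\chi z^de\,\mathrm d\lambda$ and $\int\chi z^d\,\mathrm d(\rho-\rho')$. It suffices to bound these integrals with $\chi$ replaced by $\kappa=\psi F_m$ or $\kappa=\psi F_{2m}$.

In both cases $0\le\kappa\le CW$, $\int\kappa\,\mathrm d\lambda\le1$ and $\kappa\in\mathcal T_{d-1}$. Thus $\int\kappa|e|\,\mathrm d\lambda\le CE$ and $\int\kappa\,\mathrm d|\mu'|\le CM$. By (8),
$$\Big|\int\kappa\,\mathrm d(\nu-\nu')\Big|\le C(E+M),\qquad\text{so}\qquad\int\kappa\,\mathrm d\nu\le2|a|+C(E+M).$$
Since $z^d=\xi$ on the support of $\nu'$, only $\int\kappa\,(z^d-\xi)\,\mathrm d\nu$ remains to be bounded. If $|a|\le E+M$, it is $O(E+M)$ by the last inequality. Otherwise its squared modulus is at most
$$\int\kappa\,\mathrm d\nu\cdot\int\kappa\,|z^d-\xi|^2\,\mathrm d\nu\le C|a|\cdot\frac{CE^2}{|a|}.$$
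This proves (10).

*Step 3: the term $I$.* Write $f=\sum_{j\geq0}f_jz^j$ and $g_k=\int z^{d+k}\,\mathrm d(\rho-\rho')$. By (8),
$$I=2\operatorname{Re}\sum_{k\ge0}\widehat{\psi Pf}(-k)\,\bar g_k .$$
As a rational function, $P$ has the Taylor series $\sum_{l\ge1}(r^l-r^{-l})z^l$ at the origin. Using it to compute the coefficients of the polynomial $Pf$, we obtain
$$I=2\operatorname{Re}\sum_{j,k\ge0}H\Big(\frac{j+k}n\Big)f_j\bar g_k,\qquad H(y)=\Sigma^{-1}\sum_{l\ge1}(r^l-r^{-l})\,\varphi(y+l/n).$$
The function $H$ vanishes for $y\ge1$. For $y\ge-2$ only the terms with $l\le3n$ contribute, and for them $|r^l-r^{-l}|\le C/R$. So $H$ and each of its derivatives are $O(1/R)$ on $[-2,\infty)$.

For $0\le j,k<n$, the number $f_j$ is the $j$-th Fourier coefficient of $A-a$, and $\bar g_k$ is the $k$-th coefficient of $\overline{B+\Phi_b(a)}$. Neither function has negative frequencies. Take $\theta\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$. The double sum is then the integral of the tensor product of these two functions against the kernel
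$$\sum_{j,k\in\mathbb Z}\theta(j/n)\,\theta(k/n)\,H\Big(\frac{j+k}n\Big)e^{-i(js+kt)}.$$
By (1), this kernel is $O(R^{-1}J_n(s)J_n(t))$. With (10), we get
$$|I|\le CR^{-1}\big(\operatorname{osc}A(0)+\operatorname{osc}B(0)+E+M\big)^2.$$
For large $R$, (9) now gives $E\le CM+CR^{-1/2}(\operatorname{osc}A(0)+\operatorname{osc}B(0))$. The lemma follows from (10), the bound $|e(0)|\le CE$, and the Lipschitz dependence on $a$. ∎

### 3.2 The structure of the estimate

Fix $\vartheta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$, and let $\Gamma=\sum_{k\ge0}\vartheta(k/d)z^k$. Then $\Pi G=\Gamma*G$ whenever $\deg G\le d$. Summation by parts gives
$$|\Gamma|\le\frac{Cd}{1+d|t|},\qquad|\Gamma'|\le CdK_d,\qquad\Gamma=\frac1{1-z}+O\Big(\frac1{dt^2}\Big).\tag{11}$$
Distinguishing $|t|\le|s|/2$ from $|t|>|s|/2$, we deduce
$$\|\Gamma(\cdot+t)-\Gamma\|_1\le C\log(2+d|t|),\qquad|\Gamma(s+t)-\Gamma(s)|\le C(1+d|t|)^2K_d(s).\tag{12}$$
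The bounds (12) also hold for $\sum_{k\in\mathbb Z}\vartheta(k/d)z^k$, which reproduces polynomials of degree $d$ under convolution.

**Proposition 1.** *For every real measure $\mu$ and every $d\ge1$, there is a complex trigonometric polynomial $G$ of degree less than $d$ such that, with $A=\Pi G$,*
$$|G|+\big|N_d\mu-2|A|-2\operatorname{Re}(\bar z^dA)\big|\le C\,K_d*|\mu|\quad\text{on }\mathbb T.\tag{13}$$
*For $d\ge R\ge R_0$, with $R_0$ absolute, one may take $A,B$ from (7), $G=A+B/3$ and $C=C_R$.*

**Proof.** Let $G=A+B/3$. Then $A=\Pi G$ and $B=3(G-\Pi G)$. By (12), there is a kernel $\ell\ge0$ with
$$\operatorname{osc}A+\operatorname{osc}B\le\ell*|G|,\qquad\|\ell\|_1\le C\log R,\qquad\ell\le C_RK_d.\tag{14}$$
Apply Lemma 2 with $b=0$, where $\Phi_0(a)=3a$. The left side of (13) is at most
$$C_R\,K_d*|\mu|+\ell_1*|G|,\qquad \ell_1=CR^{-1/2}\ell .$$
Increase $R_0$ so that $\|\ell_1\|_1\le1/2$ for all $R\ge R_0$.

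If $j$ increments add up to $t$, one of them has length at least $|t|/j$. Hence $\ell_1^{*j}\le C_R\,j^32^{-j}K_d$. Since $G$ is bounded, iteration gives $|G|\le C_RK_d*|\mu|$, and (13) follows.

For the first assertion take $R=R_0$. If $d<R_0$, take $G=0$, since then $\|N_d\mu\|_\infty\le C\|\mu\|$ by (3). ∎

**Remark 1.** With $G=F_d*(z^d\mu)$, one has exactly $S_d\mu=F_d*\mu+2\operatorname{Re}(\bar z^d\,\Pi G)$. The last term is the nonlocal oscillation of the Fourier sum. Proposition 1 says that the constraint changes $G$, preserves the bound on $G$, and lifts the oscillation by its envelope.

### 3.3 Mean convergence

**Proposition 2.** *Let $1<q<\infty$.*

*(i) For all $d\ge1$ and $y>0$,*
$$\|N_du\|_q\le C\frac{q^2}{q-1}\|u\|_q,\qquad\lambda\{N_d\mu>y\}\le C\|\mu\|/y,$$
$$\|N_d\mu\|_1\le C\log(d+1)\,\|\mu\|,\qquad\|N_du\|_\infty\le C\log(d+1)\,\|u\|_\infty .$$

*(ii) If $0\le u\in L^q$, then $\|N_du-u\|_q\le C_q\,\omega_q(u,1/d)$.*

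*(iii) If $0\le u\in L^1$, then $N_du\to u$ in measure.*

**Proof.** Part (i) follows from (13), (4) and $\|\Gamma\|_1\le C\log(d+1)$.

For (ii), let $p=N_du$, $g=B+\Phi_u(A)$ and $\Delta=|g|+|p-p_{u,A}|$. We have $g=B+\tau A$ with a measurable $\tau\in[1,3]$. So (4) and (5) give $\|A\|_q+\|B\|_q\le C_q\|\Delta\|_q$.

Apply Lemma 2 at each point $x$ with $b=u(x)$. Minkowski's inequality and $\omega_q(u,|t|)\le(1+d|t|)\,\omega_q(u,1/d)$ yield
$$\|\Delta\|_q\le C_R\,\omega_q(u,1/d)+C_qR^{-1/2}\|\Delta\|_q .$$
Choose $R=R(q)$ so as to absorb the last term. By (6), $|p-u|\le\Delta+4|A|$, which proves (ii) for $d\ge R$. For $d<R$, use (3) to compare $u$ with its mean value, which $N_d$ reproduces.

For (iii), (6) gives $3|G|\le|g|+u$. By Lemma 2 and (14),
$$\|\Delta\|_1\le C_R\,\omega_1(u,1/d)+CR^{-1/2}\log R\,\big(\|\Delta\|_1+\|u\|_1\big).$$
For large $R$, (5) and the weak inequality in (4) then give
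$$\limsup_{d\to\infty}\lambda\{|p-u|>y\}\le Cy^{-1}R^{-1/2}\log R\,\|u\|_1 .$$
Let $R\to\infty$. ∎

## 4. The real case

For the Chebyshev reference measure on $[-1,1]$, the substitution $x=\cos t$ reduces the problem to Section 3. For the Lebesgue measure the endpoints need a separate argument.

**Proposition 3.** *Let $4/3<q<4$ and $0\le u\in L^q[-1,1]$. Then $\|L_du\|_q\le C_q\|u\|_q$ for all $d$, and $L_du\to u$ in $L^q[-1,1]$.*

**Proof.** By (3), we may assume that $d$ is large. Regard $u$ and $p=L_du$ as even functions on $\mathbb T$, and put
$$w=|\sin t|,\qquad s=1+dw,\qquad v=(1-1/s)\,u .$$
Lemma 1 gives an even measure $\nu\ge0$, carried by the zeros of $p$, such that
$$\rho=\big(sv-(s-1)p\big)\lambda+\nu$$
annihilates $\mathcal T_d$. Define $A,B$ by (7).

For a fixed $y\in\mathbb T$, division by $s(y)$ shows that $p=N_d\mu_y$, where
$$\mu_y=s(y)^{-1}\big(sv+(s(y)-s+1)p\big)\lambda .$$
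The corresponding measure in (2) is $\rho/s(y)$. Apply (13) to $\mu_y$ at the point $y$, and use $|s(y)-s(t)+1|\le1+d|t-y|$. This gives
$$\Big|A+\frac B{3s}\Big|+|p-p_{0,A}|\le C_R(\mathcal Uv+\mathcal Vp),\tag{15}$$
where
$$\mathcal Uv=\frac{K_d*(sv)}s,\qquad\mathcal Vp=\frac{\tilde K_d*p}s,\qquad \tilde K_d=\frac d{1+d|t|}.$$

*Step 1: weighted bounds.* Fix $\alpha\in(0,1)$ with $\frac12<\alpha+\frac1q<\frac32$. The hypothesis on $q$ says that $\alpha=1/q$ is allowed. The exponent $\beta=\frac54-\frac1q$ satisfies the same conditions. For $\Lambda\ge1$ let
$$\sigma=\begin{cases}s^\beta,&s\le\Lambda,\\ \Lambda^{\beta-\alpha}s^\alpha,&s\ge\Lambda,\end{cases}\qquad\|f\|=\|\sigma f\|_q .$$
In Steps 1 and 2 we take $R=R_0$. Constants may depend on $q$ and $\alpha$, but not on $d$ or $\Lambda$.

The weight $(\sigma s^{-1/2})^q$ is a piecewise power of $s$ with exponents in $(-1,q-1)$. On any arc, the proportion of points where $s\le\eta\max s$ is $O(\eta)$. So the averages of this weight and of its $-1/(q-1)$ power are at most $C$ times their values at $\max s$, and the Muckenhoupt constant is bounded. Formula (5), with $|D|^2=\tau s$, now gives
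$$\|A\|+\|B/s\|\le C\,\|B/s+\tau A\|\qquad\text{for measurable }\tau\in[1,3].\tag{16}$$

Choose $\delta>0$ with $2\delta\le\alpha,\beta\le1-\delta$. Since $s(t)\le s(y)(1+d|t-y|)$ and $s(y-t)\le s(y)s(t)$,
$$\frac{\sigma(y)s(t)}{s(y)\sigma(t)}\le(1+d|t-y|)^{1-\delta},\qquad\frac{\sigma(y)s(t)^\delta}{s(y)\sigma(t)}\le s(y-t)^{-\delta}.$$
The functions $(1+d|t|)^{1-\delta}K_d$ and $s^{-\delta}\tilde K_d$ have bounded integrals. Young's inequality gives
$$\|\mathcal Uv\|\le C\|v\|,\qquad\|\mathcal Vp\|\le C\|s^{-\delta}p\|.\tag{17}$$
Combining (15), (16) with $\tau=3$, and (17), we get
$$\|p\|\le C\|v\|+C\|s^{-\delta}p\|.\tag{18}$$

*Step 2: no concentration at an endpoint.* Assume $p\ne0$, normalize $\|p\|=d^{-1/q}$, and write $\|v\|=\varepsilon d^{-1/q}$. We must bound $\varepsilon$ from below. The inequalities of Nikolskii and Bernstein give $p\le C$ and $|p'|\le Cd$.

If $\varepsilon$ is below a small constant, (18) forces a fixed fraction of $\|p\|$ to come from a set $\{s\le C\}$. This set has measure $O(1/d)$. Hence $p\ge c$ on an arc of length $c/d$ lying within $C/d$ of $0$ or $\pi$. By symmetry, assume that it is near $0$.

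Let $d\ge\Lambda$, and let $P$ be the Poisson kernel at $\zeta=4^{-\Lambda/d}$. Then $P\asymp d\Lambda/(\Lambda+d|t|)^2$. Since $p\nu=0$,
$$\frac c\Lambda\le\int P(s-1)p^2\,\mathrm d\lambda=\int Psvp\,\mathrm d\lambda-\int Pp\,\mathrm d\rho .\tag{19}$$
Put $h=\sum_{k>d}\hat\rho(k)\zeta^{k-d}$. Expanding $\rho$ in its Fourier series gives
$$\int Pp\,\mathrm d\rho=2\operatorname{Re}\Big(h\int Pz^dp\,\mathrm d\lambda\Big),\qquad\int P\bar z^d\,\mathrm d\rho=h+\zeta^{2d}\bar h,\qquad\int P\,\mathrm d\rho=2\zeta^d\operatorname{Re}h .$$
We have $|\rho|\le\rho+2sp\lambda$ and $\zeta^d\le1/4$. The last two identities therefore give $\frac{15}{16}|h|\le\frac12|h|+2\int Psp\,\mathrm d\lambda$. Hence
$$\Big|\int Pp\,\mathrm d\rho\Big|\le10\int Pp\,\mathrm d\lambda\cdot\int Psp\,\mathrm d\lambda .$$

Let $q'$ be the conjugate exponent, so that $\beta=1/q'+1/4$. Integrating the bound $P\le Cd\Lambda/(\Lambda+s)^2$ separately over $s\le\Lambda$ and $s\ge\Lambda$ gives
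$$\|P/\sigma\|_{q'}\le Cd^{1/q}\Lambda^{-1},\qquad\|Ps/\sigma\|_{q'}\le Cd^{1/q}\Lambda^{-1/4}.$$
By Hölder's inequality, (19) becomes $c/\Lambda\le C\varepsilon+C\Lambda^{-5/4}$. Fixing a large $\Lambda$, we get $\varepsilon\ge c$. For this $\Lambda$ we have $\sigma\asymp s^\alpha$, so
$$\|s^\alpha p\|_q\le C\|s^\alpha v\|_q .\tag{20}$$
Take $\alpha=1/q$. Since $s\ge dw$ and $sv^q\le dw\,u^q$, this is the asserted uniform bound.

*Step 3: convergence.* Now let $\|f\|^q=d^{-1}\int|f|^qs\,\mathrm d\lambda$. The bounds (16) and (17) hold for this norm (take $\Lambda=1$ and $\alpha=1/q$), with constants independent of $R$. Take $\delta$ so small that (20) applies with $\alpha=1/q-\delta$. By dominated convergence,
$$\|\mathcal Vp\|\le C\|s^{-\delta}p\|\le C\|s^{-\delta}v\|\to0 .$$
Let $\Delta=|B/s+\Phi_v(A)|+|p-p_{v,A}|$. By (16), $\|A\|+\|B/s\|\le C\|\Delta\|$. For $\eta>0$, let $Z_\eta=\{w\le\eta\}$.

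On $Z_\eta$, use (6) and (15) to get $\Delta\le C_R(\mathcal Uv+\mathcal Vp)+2v$. The part of $v$ outside $Z_{2\eta}$ contributes at most $\eta^{-2}s^{-1}\int uw\,\mathrm d\lambda$ to $\mathcal Uv$ there, and $\|1/s\|\to0$. Hence
$$\limsup_{d\to\infty}\|\Delta1_{Z_\eta}\|^q\le C_R\int_{Z_{2\eta}}u^qw\,\mathrm d\lambda .\tag{21}$$

At $y\notin Z_\eta$, apply Lemma 2 to $\mu_y$ with $b=v(y)$. Since $sv=d\,uw$,
$$\Delta(y)\le C_R\mathcal Vp(y)+\frac{C_R}\eta\int J_d(t)\,|(uw)(y+t)-(uw)(y)|\,\mathrm d\lambda(t)+\frac C{\sqrt R}\Big(\operatorname{osc}A+\frac{\operatorname{osc}B}s\Big)(y).$$
The first two terms tend to $0$ in norm, the second because $uw\in L^q(\lambda)$. In the oscillations, $s(y+t)\asymp s(y)$ when $|t|\le\eta/2$. For larger $|t|$ we have $J_n(t)=O_{R,\eta}(d^{-3})$, while $1\le s\le d+1$. Therefore
$$\|\Delta1_{\mathbb T\setminus Z_\eta}\|\le o(1)+\big(CR^{-1/2}+o(1)\big)\|\Delta\|,$$
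with $C$ independent of $R$ and $\eta$.

Fix a large $R$, let $d\to\infty$, and then let $\eta\to0$ in (21). We obtain $\|\Delta\|\to0$, so $\|p-v\|\le\|\Delta\|+4\|A\|\to0$. Finally, $v\to u$ in $L^q(w\lambda)$. ∎

## 5. Examples and limits of convergence

### 5.1 Estimating a point mass

By (3) and the Fejér–Riesz theorem, computing $N_d\delta_0$ amounts to maximizing $|f(1)|/\|f\|_4$ over polynomials $f(z)$ of degree at most $d$. This extremal problem and its Paley–Wiener limit are studied in [2, 8]. Proposition 1 gives the shape of the solution. Below, "generic" means outside a meagre subset of the cone of nonnegative functions.

**Proposition 4.** *There are real numbers $\gamma_d$ with $\frac12-o(1)\le|\gamma_d|\le\frac1{\sqrt3}+o(1)$ such that, for $1/d\le|t|\le\pi$,*
$$N_d\delta_0(t)=\frac{|\gamma_d|}{|\sin(t/2)|}+\gamma_d\frac{\sin((d+\frac12)t)}{\sin(t/2)}+O\Big(\frac{\log(2+d|t|)}{dt^2}\Big).\tag{22}$$
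*In particular,*
$$\int N_d\delta_0\,\mathrm d\lambda=\frac2\pi|\gamma_d|\log d+O(1).$$
*For a generic $0\le u\in L^1(\mathbb T)$, one has $\sup_d\int N_du\,\mathrm d\lambda=\infty$.*

**Proof.** Let $p=N_d\delta_0$ with $d\ge R_0$. In Proposition 1 we have $|G|\le CK_d$. The number $\gamma_d=\int G\,\mathrm d\lambda=\hat p(-d)$ is real, since $p$ is even. Splitting the integral at $|y|=|t|/2$ and using (11),
$$|A(t)-\gamma_d\Gamma(t)|\le C\int K_d(y)\,|\Gamma(t-y)-\Gamma(t)|\,\mathrm d\lambda(y)\le CK_d(t)\log(2+d|t|).$$
Now (11) and (13) give (22), and also $p\le Cd$. Integration gives the formula for the mass.

To determine $|\gamma_d|$, test (2) with $p$ and with $p'\sin t-d\,p\cos t$. Both belong to $\mathcal T_d$ and vanish at the zeros of $p$. We get $\int p^2\,\mathrm d\lambda=p(0)$ and $(d+\frac12)\int p^2\cos t\,\mathrm d\lambda=d\,p(0)$. With (22), this gives
$$\frac{p(0)}{2d+1}=2\int p^2\sin^2(t/2)\,\mathrm d\lambda=3\gamma_d^2+O(d^{-1/2}).$$
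By (3), $p(0)=\|p\|_2^2\le2d+1$, and testing with a multiple of $F_{d+1}$ gives $p(0)\ge3d/2$. The bounds on $|\gamma_d|$ follow.

The sets $\{u\ge0:\sup_d\int N_du\,\mathrm d\lambda\le j\}$ are closed in $L^1$. Every nonempty relatively open subset of the cone contains all the functions $u_0+\varepsilon F_k$, $k\geq1$, for some bounded $u_0\ge0$ and some $\varepsilon>0$. By (3),
$$\lim_{k\to\infty}\int N_d(u_0+\varepsilon F_k)\,\mathrm d\lambda\ge\varepsilon\int N_d\delta_0\,\mathrm d\lambda-\|u_0\|_2,$$
which tends to infinity with $d$. So the closed sets have empty interior, and Baire's theorem applies. ∎

### 5.2 Overshoot

The constraint does not reduce the order of the Lebesgue constants.

**Proposition 5.** *For every large $d$ there is a density $u$ with $1/7\le u\le7$ and $N_du(0)\ge c\log d$.*

**Proof.** Fix a small $\varepsilon>0$ and let $k=\lfloor d/5\rfloor$. Let $Q$ be the Taylor polynomial of degree $k$ of
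$$\Big(0.55-\varepsilon\log\big(1-(1-d^{-1/2})z\big)\Big)^{1/2}.$$
The truncation error on the closed disc is $O(\sqrt d\,e^{-\sqrt d/5})$. So there $\operatorname{Re}Q^2>1/2$ and $|\operatorname{Im}Q^2|\le2\varepsilon$.

The function $\Theta=z^d\bar Q/Q$ on $\mathbb T$ extends to a Blaschke product vanishing to order at least $d-k$ at the origin. Let $\nu_0$ be its Clark measure, with Poisson integral $\operatorname{Re}\frac{1-\Theta}{1+\Theta}$. It is positive and carried by $\{\Theta=-1\}$. Put
$$p=|Q|^2|1+\Theta|^2=2|Q|^2+2\operatorname{Re}(z^d\bar Q^2),\qquad\nu=(2|Q|^2-1)\nu_0,$$
$$S=3z^d\big(\bar Q^2-Q^2+0.55\big)-\Theta .$$
The function $S$ extends analytically to the disc and vanishes to order at least $d-2k>d/2$ at the origin. Also $|S|\le0.65+C\varepsilon\le3/4$. So $u=\operatorname{Re}\frac{1+S}{1-S}$ lies in $[1/7,7]$.

Modulo frequencies outside $[-d,d]$,
$$\nu\equiv(2|Q|^2-1)(1-2\operatorname{Re}\Theta),\qquad u\equiv1+2\operatorname{Re}\big(3z^d\bar Q^2-\Theta\big).$$
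Hence $u+\nu\equiv p$, and $p=N_du$ by Lemma 1. At $t=0$ its value is $4Q(1)^2\ge c\log d$. ∎

### 5.3 The exponents $4/3$ and $4$

**Proposition 6.** *(i) If $1\le q<4/3$, then $\sup_d\int L_du\,\mathrm dx=\infty$ for a generic $0\le u\in L^q[-1,1]$.*

*(ii) For every large $d$ there is a density $u$ with values in $\{0,2\}$ and $\|L_du\|_\infty\ge c\sqrt d$. Hence $\|L_du\|_q\ge c\,d^{1/2-2/q}$, and the uniform bound of Proposition 3 fails for $q>4$.*

**Proof.** Let $T_d,U_d$ be the Chebyshev polynomials. We use the classical identity of Korkin and Zolotarev:
$$\int g\operatorname{sgn}U_d\,\mathrm dx=2^{1-d}g_d\qquad\text{for }g=\sum_{j\le d}g_jx^j.\tag{23}$$
With $P_j$ the Legendre polynomials and $k=\lfloor d/2\rfloor$, let
$$f=(k+1)^{-4}\Big(\sum_{j\le k}(2j+1)P_j\Big)^2 .$$
Then $0\le f\le1=f(1)$ and $\int f\le8/d^2$.

(i) Let $\mu$ be the uniform probability measure on $[1-\varepsilon d^{-2},1]$, with $\varepsilon$ a small constant, and let $p=L_d\mu$. By Markov's inequality, $f\ge1-\varepsilon$ on this interval. So (3) and Nikolskii's inequality give $\|p\|_2\asymp d$ and $\|p\|_\infty\le Cd^2$.

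The polynomial $(1-x^2)p'+d\,xp$ has degree at most $d$ and vanishes at the zeros of $p$ in $[-1,1]$. Testing (2) with it and with $p$, and using Markov's inequality, we get
$$(d+1)\int xp^2=d\int p^2+O(\varepsilon d^2).$$
Hence $\int(1-x)p^2\ge cd$. As $\int(1-x)p\,\mathrm d\mu=O(\varepsilon)$, it follows that $|\int(1-x)p\,\mathrm d\rho|\ge cd$.

Let $p_d$ be the coefficient of $x^d$ in $p$. The polynomial $(1-x)p+2^{-d}p_dT_{d+1}$ has degree at most $d$, and $\|\rho\|\le2\int p$. With (23),
$$cd\le2^{-d}|p_d|\,\|\rho\|\le\Big(\int p\Big)^2 .$$
The density of $\mu$ has $L^q$ norm $O(d^{2-2/q})=o(\sqrt d)$. Normalize it in $L^q$, and use it in place of $F_k$ in the Baire argument of Proposition 4.

(ii) Let $u=1+\operatorname{sgn}U_d$ and $p=L_du$. Testing (3) with a multiple of $1+T_d$ and using (23) gives $3-o(1)\le\int p^2\le8$.

The polynomial $(1+x)p'-d\,p$ has degree less than $d$. It vanishes at the zeros of $p$ in $[-1,1)$. Testing (2) with it gives
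$$(d+\tfrac12)\int p^2-(d+1)\int p=p(1)^2-2p(1)-2p'(1)\,\nu\{1\}.$$
Since $\int p\le(2\int p^2)^{1/2}$, the left side is at least $(3-\sqrt6-o(1))\,d$. On the right,
$$\nu\{1\}\le\int f\,\mathrm d\nu\le\int fp\le8d^{-2}\|p\|_\infty,\qquad |p'(1)|\le d^2\|p\|_\infty .$$
So the right side is at most $17\|p\|_\infty^2$. Nikolskii's inequality gives the $L^q$ bound. ∎

## 6. Conclusion

In one variable, the nonnegative least squares estimate converges in $L^q$ throughout the range in which the linear estimate does: $1<q<\infty$ on the circle and $4/3<q<4$ on the interval. On the circle its $L^1$ and $L^\infty$ bounds are exactly of order $\log d$. For less integrable data the two estimates differ sharply. The linear one keeps the correct moments, while the constraint converts its oscillations into an unbounded amount of mass.

We have not settled the two values $q=4/3$ and $q=4$, almost everywhere convergence of the whole sequence, or the case of several variables.
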